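# On the optimal rate at which pooling contracts the geometry of representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bécigneul (2017) bounded the effect of pooling over a subset of a Lie group on distances and Lie brackets along orbits, using the measure of a symmetric difference. On a non-amenable group, no pooling window makes these bounds small. For every connected Lie group, we determine the best contraction that a window of radius $R$ can guarantee in all unitary representations. If the group is not compact, the rate is $R^{-1/2}$, $R^{-1}$ or exponential, according to an explicit criterion. We also find the optimal exponent along every ideal of the Lie algebra, in particular along brackets. One uniformly weighted window attains all these exponents at once, and no probability weights improve on them. A bound on the curvature tensor of pooled orbits follows.

## 1. Introduction

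How much invariance does pooling produce? In *I*-theory (Anselmi et al., 2013), pooling is an average $\Phi$ over a compact part $G_0$ of a transformation group $G$. For a unimodular group acting on images and preserving area, Theorem 1 of Bécigneul (2017) reads
$$\|\Phi(L_gf)-\Phi(f)\|_2\le\frac{\mu_G((G_0g)\Delta G_0)}{\mu_G(G_0)}\|f\|_2.\tag{1}$$
His Theorem 2 differentiates (1) in the direction of a Lie bracket. This leaves open how small the left side can be made. If $G$ is connected and not amenable, as for area-preserving affine maps, then by Følner's criterion the ratio in (1) exceeds a fixed positive constant for some $g$ in the unit ball, whatever $G_0$ is.

What is known about rates? For translations, smooth pooling at scale $R$ gives $O(1/R)$ (Mallat, 2012; Bietti and Mairal, 2019). King et al. (2026) prove Lipschitz bounds under affine maps for a different operation, the max pooling of wavelet coefficients. The closest results come from group theory. The controlled Følner pairs of Tessera (2011) give $O(1/R)$ on every amenable connected Lie group. If non-uniform weights are allowed, convolution powers give $O(R^{-1/2})$ on every group, by a standard spectral argument. They give an exponential rate under Kazhdan's property (T) or a spectral gap (Nevo, 1998; Druţu and Nowak, 2019). We claim no novelty for these upper bounds.

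Which rates are optimal, and in which directions? We answer this for all connected Lie groups and all ideals of their Lie algebras. To our knowledge, the following are new:

- the classification of the exponents, with lower bounds valid for all probability weights;
- a single window that is optimal for all ideals;
- the attainment of these exponents by an unweighted average over a set, even where (1) gives no decay.

Section 2 recalls the structure theory that we need, and Section 3 states the results and gives examples. Appendix A contains the proofs and Appendix B the results that we quote.

## 2. Background material

### 2.1 Groups and representations

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and right Haar measure $\mu_G$. It need not be unimodular. A Euclidean norm on $\mathfrak g$ defines a left-invariant Riemannian metric. We write $|g|$ for the distance from $e$ to $g$, and $B_R=\{|g|\le R\}$. For $R\ge1$ we have $\mu_G(B_R)\le e^{CR}$. Here and below, $c$ and $C$ are positive constants that do not depend on $R$ and may change from line to line.

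Representations $\pi$ are unitary and strongly continuous, and $\pi(\nu)=\int\pi(g)\,d\nu(g)$. The right regular representation is $\varrho$. The left-invariant vector field of $\xi\in\mathfrak g$ is $X_\xi$. For amenability, property (T) and positive definite functions, we refer to Bekka et al. (2008).

### 2.2 The weight of a direction

Propositions B.0–B.2 reduce $G$ in three steps.

*(i)* There is a closed normal subgroup $T$ such that $(G,T)$ has relative property (T) and $H=G/T$ has Lie algebra $\mathfrak m\oplus\mathfrak s$. The ideal $\mathfrak m$ is the Lie algebra of a closed connected amenable subgroup $M$. The ideal $\mathfrak s$ is a sum of algebras $\mathfrak{so}(n,1)$, $n\ge3$, and $\mathfrak{su}(n,1)$, $n\ge1$. Recall that $\mathfrak{sl}_2(\mathbb R)\cong\mathfrak{so}(2,1)\cong\mathfrak{su}(1,1)$.

*(ii)* The quotient $Q=M/E$ of $M$ by its exponential radical has polynomial growth.

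*(iii)* There is a proper morphism $\theta:Q\to L=N\rtimes K$ with cocompact image. Here $N$ is a simply connected nilpotent Lie group and $K$ is a compact group of automorphisms of $N$. We also regard $\theta$ as a morphism on $M$.

Let $\mathfrak n=\mathfrak n_1\supset\mathfrak n_2\supset\cdots$ be the lower central series. Put $\mathfrak l_1=\mathrm{Lie}(L)$, and $\mathfrak l_j=\mathfrak n_j$ for $j\ge2$. If $\xi\in\mathfrak g$ has image $\bar\xi$ in $\mathfrak m\oplus\mathfrak s$, its *weight* is
$$w(\xi)=\begin{cases}1/2&\text{if }\bar\xi\notin\mathfrak m,\\ \sup\{j: d\theta(\bar\xi)\in\mathfrak l_j\}\in\{1,2,\dots,\infty\}&\text{if }\bar\xi\in\mathfrak m.\end{cases}$$
We use the same notation on the Lie algebras of $H$, $M$ and $Q$. The sets $\{w\ge k\}$ are ideals, so $w$ is $\mathrm{Ad}$-invariant. For an ideal $\mathfrak a$, let $w(\mathfrak a)=\min_{\xi\in\mathfrak a}w(\xi)$.

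## 3. Main results: optimal windows and their rates

A *window* is a compact neighborhood $G_0$ of $e$. Its pooling operator is
$$\Phi=\frac1{\mu_G(G_0)}\int_{G_0}\pi(g)\,d\mu_G(g).$$
For an area-preserving action on $\mathbb R^2$ and $\pi(g)f=L_gf=f\circ g^{-1}$, this is the operator in (1). Other smooth actions are covered once $L_g$ is normalized by the square root of the Jacobian. We do not treat the unnormalized, non-unitary case.

Let $\Lambda(R)$ be the infimum of the numbers $\Lambda$ for which some window $G_0\subset B_R$ satisfies
$$\|\Phi(\pi(g)f)-\Phi(f)\|\le\Lambda\,|g|\,\|f\|\qquad\text{for all }\pi,\ f,\ g.$$

**Theorem 1.** *Let $G$ be a non-compact connected Lie group, and let $R$ be large.*

*(i) If $\mathfrak g$ has a quotient $\mathfrak{so}(n,1)$, $n\ge3$, or $\mathfrak{su}(n,1)$, $n\ge1$, then $cR^{-1/2}\le\Lambda(R)\le CR^{-1/2}$.*

*(ii) If $G$ has property (T), then $e^{-CR}\le\Lambda(R)\le Ce^{-cR}$.*

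*(iii) In all other cases, $cR^{-1}\le\Lambda(R)\le CR^{-1}$.*

*The lower bounds still hold if $\Phi$ is replaced by $\pi(\nu)$, for any probability measure $\nu$ on $B_R$.*

The proof is in Appendix A.

Thus pooling over a set can contract all orbits as much as we like, on every connected Lie group. Inequality (1) detects this only for amenable groups.

We now distinguish between directions. For a smooth vector $f$, the map $g\mapsto\Phi(\pi(g)f)$ sends $X_\xi$ to
$$\tilde X_\xi=\Phi\,\pi(g)\,d\pi(\xi)f=\Phi\,d\pi(\mathrm{Ad}_g\xi)\,\pi(g)f.$$
As $g$ ranges over a neighborhood of $e$, the vectors $\mathrm{Ad}_g\xi$ span an ideal. Ideals are therefore the natural families of directions. For a probability measure $\nu$ and an ideal $\mathfrak a$, define
$$\Lambda_\nu(\xi)=\sup_{\pi}\ \sup_{f\text{ smooth},\,\|f\|=1}\|\pi(\nu)\,d\pi(\xi)f\|,\qquad\Lambda_\nu(\mathfrak a)=\sup_{\xi\in\mathfrak a,\,|\xi|\le1}\Lambda_\nu(\xi).$$
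We write $\Lambda_{G_0}$ when $\nu$ is uniform on $G_0$.

**Theorem 2.** *Let $G$ be a connected Lie group. There are $c,C>0$ such that the following holds for all large $R$. Put $\varepsilon_R(\xi)=R^{-w(\xi)}|\xi|$ if $w(\xi)<\infty$, and $\varepsilon_R(\xi)=e^{-cR}|\xi|$ otherwise.*

*(i) There is a window $G_0\subset B_R$ such that*
$$\Lambda_{G_0}(\xi)\le C\varepsilon_R(\xi)\qquad\text{for all }\xi\in\mathfrak g.$$

*(ii) For every ideal $\mathfrak a$ with $w(\mathfrak a)<\infty$ and every probability measure $\nu$ on $B_R$,*
$$\Lambda_\nu(\mathfrak a)\ge c_{\mathfrak a}R^{-w(\mathfrak a)}.$$

*(iii) If $\exp(\mathbb R\xi)$ is not relatively compact, then $\Lambda_\nu(\xi)\ge e^{-C_\xi R}$ for every such $\nu$.*

The proof is in Appendix A.

The hypothesis in (iii) is necessary. If it fails, the Haar probability measure of $\overline{\exp(\mathbb R\xi)}$ gives $\Lambda_\nu(\xi)=0$.

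The bracket studied by Bécigneul is $[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}=\Phi\,d\pi([\xi,\xi'])f$. Our windows therefore satisfy
$$\|[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}\|\le C\varepsilon_R([\xi,\xi'])\,\|f\|,$$
and the best exponent valid for all the operators $\Phi\,d\pi([\xi,\xi'])$ is exactly $w([\mathfrak g,\mathfrak g])$.

These rates describe the worst representation. On images, the contraction is exponential for all the groups on which (1) gives no decay.

**Theorem 3.** *Let a non-amenable connected Lie group act smoothly and faithfully on $\mathbb R^2$, preserving area. Then the windows constructed for Theorem 2(i) satisfy*
$$\|\Phi(L_gf)-\Phi(f)\|_2\le Ce^{-cR}\,|g|\,\|f\|_2\qquad\text{for all }f\in L^2(\mathbb R^2),\ g\in G.$$

The proof is in Appendix A. It rests on a spectral gap, which shrinks $\Phi(f)$ as well.

What about curvature? Bécigneul passes from brackets to curvature through the formula for bi-invariant metrics. That formula does not apply in general: the group of rigid motions of the plane has no bi-invariant Riemannian metric (Milnor, 1976, Lemma 7.5). We use the Gauss equation instead.

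**Corollary.** *Let $G_0$ be as in Theorem 2(i). Let $f$ be a smooth vector such that $g\mapsto\Phi(\pi(g)f)$ is an immersion near $e$. The curvature tensor of the induced metric satisfies*
$$\big|\mathrm{Rm}_{\Phi(f)}(\tilde X_\xi,\tilde X_{\xi'},\tilde X_{\xi'},\tilde X_\xi)\big|\le C\,\varepsilon_R(\xi)\,\varepsilon_R(\xi')\,\|d\pi(\xi)f\|\,\|d\pi(\xi')f\|.$$

*Proof.* The second fundamental form $II(\xi,\xi')$ is the normal part of $\Phi\,d\pi(\xi)d\pi(\xi')f$, so its norm is at most $\Lambda_{G_0}(\xi)\|d\pi(\xi')f\|$. The left side is the absolute value of $\mathrm{Re}\langle II(\xi,\xi),II(\xi',\xi')\rangle-\mathrm{Re}\langle II(\xi,\xi'),II(\xi',\xi)\rangle$. $\square$

*Remark.* Sectional curvature divides this quantity by $\|\tilde X_\xi\wedge\tilde X_{\xi'}\|^2$, which also shrinks. We do not claim that it decreases.

We end with four groups of area-preserving maps of the plane.

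- For rigid motions, all non-zero directions have weight $1$. The order $1/R$ that Bécigneul computes for brackets is therefore optimal.
- For the maps $(x,y)\mapsto(x+a,y+p(x))$, with $p$ a polynomial of degree at most $m$, the direction $x^j\partial_y$ has weight $m+1-j$. So every positive integer occurs as an exponent.
- For the maps $(x,y)\mapsto(e^tx+a,e^{-t}y+b)$, the metric contracts at rate $1/R$ and the brackets contract exponentially.
- For $\mathbb R^2\rtimes SL_2(\mathbb R)$, translations have weight $\infty$ and all other directions have weight $1/2$. Here (1) gives no decay, the optimal rate over all representations is $R^{-1/2}$, and the rate on $L^2(\mathbb R^2)$ is exponential.

## 4. Conclusion

The contraction that pooling can guarantee is governed by one filtration of the Lie algebra. Real and complex hyperbolic quotients force a square root, nilpotent structure produces integer powers, and the remaining directions contract exponentially. Unweighted windows reach the same exponents as weighted ones. In dimension at least three, our windows are random finite unions of small balls, and it would be useful to have simpler ones.

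## Appendix A. Proofs of Theorems 1–3 and of three lemmas

The lemmas are stated and proved at the end of this appendix. They do not depend on the theorems.

We write $\|\sigma\|$ for the total variation of a measure. Let $\nu=\rho\,\mu_G$, where $\rho$ is compactly supported and is smooth or of bounded variation. Put $\nu*\xi=-(X_\xi\rho)\mu_G$. Integration by parts gives $\pi(\nu*\xi)=\pi(\nu)d\pi(\xi)$ on smooth vectors, so $\Lambda_\nu(\xi)\le\|\nu*\xi\|$.

On each connected Lie group, fix a symmetric probability measure $\eta$ supported in $\exp\{|Y|\le1\}$, with density $\eta_0^2$ for a real function $\eta_0\in C_c^\infty$. To obtain one, push the square of a small even bump function forward by $\exp$. Put $\omega=(\delta_e+\eta)/2$.

### Proof of Theorem 1, assuming Theorem 2

The best constant in $\|\pi(\nu)(\pi(g)-1)\|\le\Lambda|g|$, over all $\pi$ and $g$, is $\Lambda_\nu(\mathfrak g)$. For one inequality, differentiate along $\exp(t\xi)$. For the other, integrate $\frac d{dt}\pi(g_t)f=d\pi(\dot g_tg_t^{-1})\pi(g_t)f$, where $g_t^{-1}$ is a shortest path from $e$ to $g^{-1}$. It remains to compute $w(\mathfrak g)$.

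In case (i), the morphism from $G$ onto the adjoint group of the given quotient kills $T$, by the definition of $T$ in Proposition B.0. So $\mathfrak s\ne0$ and $w(\mathfrak g)=1/2$.

In case (ii), $H$ is compact, so $\mathfrak s=0$, $L$ is trivial and $w(\mathfrak g)=\infty$. Theorem 2(iii) applies, since a non-compact connected Lie group contains a closed copy of $\mathbb R$.

In case (iii), $\mathfrak s=0$ and $M=H$ is not compact. If $Q$ were compact, $E$ would be both undistorted and exponentially distorted in $M$. Then $E$, and hence $M$, would be compact. So $N$ is non-trivial. Cocompactness gives $d\theta(\mathfrak m)\not\subset\mathfrak n_2$, that is, $w(\mathfrak g)=1$. $\square$

### Proof of Theorem 2(i)

Let $r$ be a large integer. We build a smooth probability measure on $B_{Cr}$ by passing from $Q$ to $M$, to $H$ and to $G$. We then replace it by a window. Our convention is $r^{-\infty}=0$.

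We shall lift measures twice. Let $p:G_1\to G_2$ be a surjective morphism of connected Lie groups. Path lifting and local sections provide a Borel section $s$ with $|s(y)|\le C(1+|y|)$. For a smooth probability measure $\alpha$ on a ball of radius $O(r)$ in $G_2$, put $\alpha^\uparrow=(s_*\alpha)*\eta$. This measure is smooth and is supported in a ball of radius $O(r)$. It satisfies
$$\|\alpha^\uparrow*\xi\|\le C|\xi|,\qquad p_*(\alpha^\uparrow*\xi)=\int\big(\alpha*dp(\mathrm{Ad}_g\xi)\big)*\delta_{p(g)}\,d\eta(g).\tag2$$

*Step 1: the group $Q$.* Identify $N$ with $\mathfrak n$ through $\exp$. Choose a $K$-invariant Euclidean norm and $K$-invariant complements $V_j$ of $\mathfrak n_{j+1}$ in $\mathfrak n_j$. Write $x=\sum x_j$ accordingly, and set
$$D_r=\{x:|x_j|\le r^j\text{ for all }j\}.$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $x\in N$ and $k\in K$, define
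$$\Psi_r(xk)=\prod_j\chi(|x_j|^2/r^{2j}).$$
This function equals $1$ on $D_rK$ and vanishes outside $D_{2r}K$. We claim that
$$|X_\zeta\Psi_r|\le C|\zeta|r^{-j}\qquad(\zeta\in\mathfrak l_j).\tag3$$
For $\zeta\in\mathrm{Lie}(K)$ the derivative is zero. For $\zeta\in\mathfrak n_j$, we have $xk\exp(t\zeta)=x\exp(t\zeta')k$ with $\zeta'=\mathrm{Ad}_k\zeta$. By the Baker–Campbell–Hausdorff formula, the velocity of $x\exp(t\zeta')$ at $t=0$ is a fixed linear combination of the vectors $\mathrm{ad}_x^m\zeta'$. For $x\in D_{2r}$, its $V_i$-component is zero if $i<j$, and is $O(r^{i-j}|\zeta|)$ otherwise. The derivatives of $\Psi_r$ along $V_i$ are $O(r^{-i})$. This proves (3).

The maps $Q\to L$ and $N\to L$ are proper with cocompact image, so they are quasi-isometries. By Proposition B.3, $\theta^{-1}(D_rK)$ lies between the balls of $Q$ of radii $cr$ and $Cr$, and such balls have comparable volumes. Let $q$ be the probability measure on $Q$ with density proportional to $\Psi_r\circ\theta$. By (3),
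$$\|q*\xi\|\le C|\xi|r^{-w(\xi)}.$$

*Step 2: the group $M$.* Lift $q$ along $p:M\to Q$. Each $g$ in the support of $q^\uparrow$ can be written $g=x\,s(p(g))$, with $x\in E$ and $|x|_M\le Cr$. By Proposition B.1, $|x|_E\le e^{C_1r}$ for a constant $C_1$.

Put $D=e^{(C_1+1)r}$, and let $\beta$ be the probability measure on $E$ with density proportional to $(D-|\cdot|_E)_+$. By Proposition B.1 again, $\beta$ is supported in a ball of $M$ of radius $O(r)$. The function $(D-|\cdot|_E)_+$ is $1$-Lipschitz, and the balls of $E$ of radii $D/2$ and $D$ have comparable volumes. For the elements $x$ above, we therefore get
$$\|\beta*\delta_x-\beta\|\le C|x|_E/D\le Ce^{-r}.$$
Consequently, every signed measure $\sigma$ on the support of $q^\uparrow$ satisfies
$$\|\beta*\sigma\|\le\|\beta*s_*p_*\sigma\|+Ce^{-r}\|\sigma\|\le\|p_*\sigma\|+Ce^{-r}\|\sigma\|.$$
Take $\sigma=q^\uparrow*\xi$, and use (2) and the $\mathrm{Ad}$-invariance of $w$. The measure $\alpha_M=\beta*q^\uparrow$ then satisfies
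$$\|\alpha_M*\xi\|\le C|\xi|(r^{-w(\xi)}+e^{-r})\qquad(\xi\in\mathfrak m).$$

*Step 3: the group $H$.* Let $S$ be the simply connected group with Lie algebra $\mathfrak s$, and put $\alpha_S=\omega^{*r}*\eta$ on $S$. Let $\alpha_H$ be the image of $\alpha_M\otimes\alpha_S$ under the covering $M\times S\to H$. The two factors commute. So for $\xi=\xi_{\mathfrak m}+\xi_{\mathfrak s}$, Step 2 and Lemma 1 give
$$\Lambda_{\alpha_H}(\xi)\le\Lambda_{\alpha_M}(\xi_{\mathfrak m})+\Lambda_{\alpha_S}(\xi_{\mathfrak s})\le C|\xi|(r^{-w(\xi)}+e^{-r}).$$

*Step 4: the group $G$.* Put $\nu=\omega^{*r}*\alpha_H^\uparrow$. By (2), every representation satisfies
$$\|\pi(\nu*\xi)\|\le C\|\pi(\omega)\|^r|\xi|.\tag4$$
Since $T$ is normal, $\pi$ splits into the $T$-invariant vectors and their orthogonal complement. The first part factors through $H$. On it, (2) and Step 3 bound $\pi(\nu*\xi)$ by $C|\xi|(r^{-w(\xi)}+e^{-r})$.

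On the second part, $\|\pi(\omega)\|\le\gamma$ for some $\gamma<1$ independent of $\pi$. Otherwise, a direct sum of representations without non-zero $T$-invariant vectors would have $\|\pi(\omega)\|=1$. By Lemma 1 it would almost have invariant vectors, contradicting Proposition B.0. With (4), we obtain
$$\Lambda_\nu(\xi)\le C|\xi|(r^{-w(\xi)}+e^{-cr}).$$

*Step 5: the window.* Take $r=\lfloor cR\rfloor$, with $c$ so small that $\nu$ is supported in $B_{R-1}$. If $\dim G\ge3$, Lemma 3 with $\epsilon=e^{-R}$ completes the proof.

If $\dim G\le2$, there are two cases, and in both the total variation bound suffices.

- If $G=\mathbb R^a\times\mathbb T^b$, take $G_0=[-r,r]^a\times\mathbb T^b$. The bound is $O(1/r)$, and it is zero along the torus, which carries the directions of weight $\infty$.
- Otherwise $G$ is the group with law $(x,t)(x',t')=(x+e^tx',t+t')$, and $\mu_G=dx\,dt$. Take $G_0=\{|t|\le r,\ |x|\le e^{2r}\}\subset B_{Cr}$. The bound is $1/r$ along $\partial_t$. It is at most $e^{-r}$ along $e^t\partial_x$, which spans the directions of weight $\infty$.

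In both cases all other directions have weight $1$. $\square$

### Proof of Theorem 2(ii) and (iii)

Let $\nu$ be a probability measure on $B_R$. Given a representation and a vector $v$ with $\|v\|\le1$, put $u=\pi(\nu)^*v$. Integrating along $\exp(t\xi)$ and taking adjoints gives
$$\|\pi(\exp t\xi)u-u\|\le|t|\Lambda_\nu(\xi).\tag5$$
We choose $(\pi,v)$ separately in each case.

**The case $w(\mathfrak a)=1/2$.** The ideal $\mathfrak a$ maps onto a simple factor of $\mathfrak s$. Let $S_1$ be the adjoint group of this factor, which is a quotient of $G$. It is $PU(n,1)$ or $SO_0(n,1)\subset SU(n,1)$.

With $\ell$ as in Lemma 2, the function $\psi=\mathrm{Re}\,\ell$ is well defined on $S_1$. It equals $\log\cosh\mathrm{dist}(o,so)$ in hyperbolic space. Hence
$$|\psi(xsy)-\psi(s)|\le C(|x|+|y|),$$
and $e^{-a\psi}\in L^2(S_1)$ for some $a\ge1$. Moreover, $e^{-t\psi}=|e^{-t\ell/2}|^2$ is positive definite for $t\ge0$.

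Take $t=c/R\le1$, with $c$ so small that $e^{-t\psi}\ge1/2$ on the image of $B_R$. Choose $(\pi,v)$ with $\langle\pi(s)v,v\rangle=e^{-t\psi(s)}$. Then
$$\|u\|\ge\langle u,v\rangle\ge1/2,\qquad0\le\langle\pi(s)u,u\rangle\le Ce^{-t\psi(s)}.$$

The next estimate is a form of Nevo's (1998) spectral transfer. Since $S_1$ is not amenable, Kesten's criterion gives $\gamma=\|\varrho(\eta)\|<1$ on $S_1$. So the density of $\eta^{*m}$ has $L^2$ norm at most $C\gamma^m$. The inequalities of Jensen and Cauchy–Schwarz give
$$\int e^{-t\psi}d\eta^{*m}\le\Big(\int e^{-a\psi}d\eta^{*m}\Big)^{t/a}\le(C\gamma^m)^{t/a}.$$
By the spectral theorem,
$$\Big(\frac{\langle\pi(\eta)u,u\rangle}{\|u\|^2}\Big)^{2m}\le\frac{\langle\pi(\eta)^{2m}u,u\rangle}{\|u\|^2}\le C\gamma^{2mt/a}.$$
Letting $m\to\infty$ yields $\langle\pi(\eta)u,u\rangle\le\gamma^{t/a}\|u\|^2$. Therefore
$$\int\|\pi(s)u-u\|^2d\eta(s)\ge\tfrac12(1-\gamma^{t/a})\ge c/R.$$
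Every $s$ in the support of $\eta$ is the image of some $\exp\xi$ with $\xi\in\mathfrak a$ and $|\xi|\le C$. So (5) gives $\Lambda_\nu(\mathfrak a)\ge cR^{-1/2}$.

**The case $w(\mathfrak a)=k\in\{1,2,\dots\}$.**

*Step 1: there is $\xi\in\mathfrak a$ with $\zeta=d\theta(\bar\xi)\in\mathfrak n_k\setminus\mathfrak n_{k+1}$.* For $k\ge2$ this is the definition of $w$, so let $k=1$.

An automorphism of $N$ that is trivial on $V=N/[N,N]$ is unipotent. Hence the compact group $K$ acts faithfully on $V$, and $L/[N,N]$ is a group of Euclidean isometries of $V$. The image $\mathfrak b$ of $\mathfrak a$ is a non-zero space of affine vector fields on $V$. It is invariant under $\theta(M)$. We must show that it contains a non-zero constant field.

If it does not, then $|Y(0)|\le C\|DY\|$ for all $Y\in\mathfrak b$. By invariance, $|Y(x)|\le C\|DY\|$ for all $x\in\theta(M)\cdot0$. By cocompactness, every point of $V$ is within bounded distance of this orbit. So $Y$ is bounded, hence constant, hence zero. This contradicts $\mathfrak b\ne0$.

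*Step 2: a test vector for $M$.* Let $\sigma=\varrho\circ\theta$ act on $L^2(L)$, and put $v_r=\Psi_r/\|\Psi_r\|_2$ for real $r\ge1$. The sets $D_r$ and $D_{2r}$ have comparable volumes, so (3) gives
$$\|\sigma(m)v_r-v_r\|\le C|m|/r\qquad(m\in M).\tag6$$
By Proposition B.3, $(D_{2r}K)^{-1}D_{2r}K\subset D_{Cr}K$. Since $\zeta$ has a non-zero $V_k$-component, $\exp(t_r\zeta)$ lies outside this set for $t_r=C_2r^k$ and a large constant $C_2$. Thus
$$\langle\sigma(\exp t_r\bar\xi)v_r,v_r\rangle=0.\tag7$$

*Step 3: extension to $H$.* The subgroup $M$ may meet the image of $\iota:S\to H$, so central characters have to be matched. The same difficulty arises for the Haagerup property in Cherix et al. (2001, Chapter 4). Here we need a quantitative solution.

The kernel of the covering $M\times S\to H$ is $\{(\iota(z)^{-1},z):z\in Z\}$, where $Z$ is central in $S$ and $\iota(Z)$ is central in $M$. Let $\ell_1,\dots,\ell_J$ be the functions of Lemma 2 on the factors of $S$ of type $\mathfrak{su}(n,1)$. The other factors have finite center. So $b=(\mathrm{Im}\,\ell_j)_j:Z\to\mathbb R^J$ is a morphism with finite kernel and discrete image.

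Let $F\subset Z$ consist of $\ker b$ and of lifts of a basis of $b(Z)$. For $0<\epsilon<1$, put
$$W=\{\chi\in\hat Z:|\chi(z)-1|\le\epsilon\text{ for all }z\in F\}.$$
Each $\chi\in W$ is trivial on the finite group $\ker b$. A basis of $b(Z)$ is linearly independent over $\mathbb R$. Hence $\chi=e^{-i\langle\tau,b\rangle}$, where $\tau=\tau(\chi)$ can be chosen continuous in $\chi$ with $|\tau|\le C\epsilon$. By Lemma 2, the function
$$\varphi_\chi(s)=\prod_j\exp\big(-|\tau_j|\,\mathrm{Re}\,\ell_j(s)-i\tau_j\,\mathrm{Im}\,\ell_j(s)\big)$$
is positive definite on $S$. It satisfies $\varphi_\chi(zs)=\chi(z)\varphi_\chi(s)$ for $z\in Z$, and $|\varphi_\chi(s)-1|\le C\epsilon|s|$.

Let $P$ be the spectral measure of $\sigma\circ\iota|_Z$ on $\hat Z$. It commutes with $\sigma(M)$. By (6) and Chebyshev's inequality, $\|P(\hat Z\setminus W)v_r\|^2\le C(\epsilon r)^{-2}$. Define
$$\varphi(m,s)=\int_W\varphi_\chi(s)\,d\langle P(\chi)\sigma(m)v_r,v_r\rangle.$$
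This function is continuous, and $\varphi(e)\le1$. It is positive definite, because its Riemann sums are sums of products of positive definite functions. It is invariant under the kernel of the covering, because the factors $\chi(z)$ and $\overline{\chi(z)}$ cancel. So it descends to $H$, and we pull it back to $G$. Moreover,
$$|\varphi(m,s)-\langle\sigma(m)v_r,v_r\rangle|\le C\epsilon|s|+C(\epsilon r)^{-2}.\tag8$$

*Step 4: conclusion.* By path lifting, the image in $H$ of each $g\in B_R$ has a preimage $(m,s)$ with $|m|,|s|\le CR$. Take $\epsilon=\delta/R$ and $r=R/\delta^2$, for a small constant $\delta$. Then (6)–(8) give
$$\mathrm{Re}\,\varphi\ge31/32\ \text{ on }B_R,\qquad|\varphi(\exp t_r\xi)|\le1/4.$$
Write $\varphi(g)=\langle\pi(g)v,v\rangle$. The first inequality gives $\|\pi(g)v-v\|\le1/4$ on $B_R$, so $\|u-v\|\le1/4$. The two together give $\|\pi(\exp t_r\xi)v-v\|\ge1$. By (5), $t_r\Lambda_\nu(\xi)\ge1/2$. Hence $\Lambda_\nu(\mathfrak a)\ge cR^{-k}$.

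**Part (iii).** Take $\pi=\varrho$ and $v=\mathbf1_{B_1}/\|\mathbf1_{B_1}\|_2$. Then $u$ is supported in $B_{R+1}$ and has the same integral as $v$. By Cauchy–Schwarz, $\|u\|_2\ge e^{-CR}$.

A one-parameter subgroup that is not relatively compact is a closed embedding of $\mathbb R$. So the points $\exp(j\xi)$, $j\in\mathbb Z$, are uniformly separated. By counting volume, $|\exp(j\xi)|>2R+2$ for some $1\le j\le e^{CR}$. For this $j$, the functions $\varrho(\exp j\xi)u$ and $u$ have disjoint supports. Then (5) gives $\Lambda_\nu(\xi)\ge\|u\|_2/j\ge e^{-CR}$. $\square$

### Proof of Theorem 3

Let $\pi(g)=L_g$. Since $G$ is not amenable, $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)$, and in particular $\dim G\ge3$. By (4), Lemma 3 and integration along paths, it suffices to show that $\|\pi(\omega)\|<1$.

Through $d\pi$, this subalgebra acts by non-zero divergence-free vector fields with
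$$[Y_1,Y_2]=Y_3,\qquad[Y_1,Y_3]=Y_2,\qquad[Y_2,Y_3]=-Y_1.$$
Such fields on $\mathbb R^2$ are Hamiltonian. By Whitehead's lemma, their Hamiltonians $h_i$ can be chosen equivariantly, which gives
$$Y_1(h_1,h_2,h_3)=(0,h_3,h_2),\qquad Y_2(h_1,h_2,h_3)=(-h_3,0,-h_1).$$
Put $a=h_1^2+h_2^2$, $b=h_3^2$ and $F=a+b$.

We first show that $F>0$ almost everywhere. The gradient of a smooth function vanishes almost everywhere on its zero set. So if $\{F=0\}$ had positive measure, the derivative of $Y=(Y_1,Y_2,Y_3)$ would vanish at some point. The commutation relations give $|Y|\le C|Y||DY|$, so $Y=0$ on the open set $\{|DY|<1/C\}$. Thus $\{DY=0\}$ would be non-empty, open and closed. This forces $Y\equiv0$, a contradiction.

Next, with sums over $i=1,2$,
$$\sum(Y_iF)^2=16ab\le4F^2,\qquad\sum Y_i^2F=4a+8b.$$
Also $F(4a+8b)-16ab-F^2=3(a-b)^2+4b^2\ge0$. For $\epsilon>0$ it follows that
$$\sum\big(Y_i\log(F+\epsilon)\big)^2\le4,\qquad\sum Y_i^2\log(F+\epsilon)\ge\frac{F^2}{(F+\epsilon)^2}.$$
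Multiply the second inequality by $|f|^2$, with $f\in C_c^\infty(\mathbb R^2)$. Integrate by parts, use the first inequality, and let $\epsilon\to0$. This yields
$$\|f\|_2\le4\big(\|Y_1f\|_2^2+\|Y_2f\|_2^2\big)^{1/2}.$$
Apply this to $f=\pi(\eta)u$ with $u\in C_c^\infty(\mathbb R^2)$. Lemma 1 gives $\|\pi(\eta)u\|^2\le C\langle(1-\pi(\eta))u,u\rangle$, and this extends to all $u$ by density. So $1$ is not in the spectrum of $\pi(\eta)$, and $\|\pi(\omega)\|<1$. $\square$

### The three lemmas

The first two lemmas are standard. For the kernels in the second, see Faraut and Harzallah (1974).

**Lemma 1.** *For every representation $\pi$ and every vector $u$,*
$$\|d\pi(\xi)\pi(\eta)u\|^2\le C|\xi|^2\langle(1-\pi(\eta))u,u\rangle.$$
*Consequently $\Lambda_{\omega^{*r}*\eta}(\xi)\le C|\xi|r^{-1/2}$. If $\|\pi(\omega)\|=1$, then $\pi$ almost has invariant vectors.*

*Proof.* We have $d\pi(\xi)\pi(\eta)=-\pi(\eta*\xi)^*$, and $\eta*\xi$ has total mass zero. Hence
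$$d\pi(\xi)\pi(\eta)u=\int2\eta_0(g)\,X_\xi\eta_0(g)\,(\pi(g^{-1})u-u)\,d\mu_G(g).$$
The inequality follows from Cauchy–Schwarz, since $\int\|\pi(g^{-1})u-u\|^2d\eta=2\langle(1-\pi(\eta))u,u\rangle$.

For the second claim, apply it to $\pi(\omega)^ru$. We have $0\le\pi(\omega)\le1$, and $(1-x)x^{2r}\le1/(2r)$ on $[0,1]$. It remains to take adjoints.

For the third claim, take unit vectors $u_j$ with $\langle(1-\pi(\eta))u_j,u_j\rangle\to0$. The vectors $\pi(\eta)u_j$ have norms tending to $1$ and first derivatives tending to $0$. $\square$

**Lemma 2.** *Let $SU(n,1)$ preserve $|x_0|^2-|x_1|^2-\dots-|x_n|^2$. On its universal cover, let $\ell(g)$ be the continuous logarithm of the entry $g_{00}$ with $\ell(e)=0$. Then:*

*(i) $\mathrm{Re}\,\ell\ge0$ and $|\ell(g)|\le C|g|$;*

*(ii) $e^{-t\ell}$ is positive definite for $t\ge0$;*

*(iii) $\ell(zg)=\ell(z)+\ell(g)$ for central $z$, and $\ell$ maps the center into $\frac{2\pi i}{n+1}\mathbb Z$ with finite kernel.*

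*Proof.* We have $|g_{00}|^2=1+\sum_{j\ge1}|g_{0j}|^2$. So $\mathrm{Re}\,\ell\ge0$, and $X_\xi\ell=(g\xi)_{00}/g_{00}$ is bounded. This proves (i).

The point $y_g=(g_{j0}/g_{00})_{j\ge1}$ lies in the open unit ball, and $(g^{-1}h)_{00}=\overline{g_{00}}h_{00}(1-\langle y_h,y_g\rangle)$. By continuity,
$$e^{-t\ell(g^{-1}h)}=\overline{e^{-t\ell(g)}}\,e^{-t\ell(h)}\,(1-\langle y_h,y_g\rangle)^{-t}.$$
The Taylor coefficients of $(1-x)^{-t}$ are non-negative, which proves (ii).

A central element projects to a scalar $(n+1)$-th root of unity. By continuity, this gives the identity and the range in (iii). The center is finitely generated of rank one, and $\ell=2\pi i$ at the end of the lift of the loop $\mathrm{diag}(e^{it},e^{-it},1,\dots,1)$. So the kernel is finite. $\square$

The last lemma removes the weights. It uses transference (Coifman and Weiss, 1977), and martingales in Schatten classes as in Naor's (2012) treatment of the Alon–Roichman theorem.

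**Lemma 3.** *Suppose that $d=\dim G\ge3$. Let $\nu=\rho\,\mu_G$ be a smooth probability measure supported in $B_{R-1}$, and let $\epsilon>0$. There is a window $G_0\subset B_R$ such that*
$$\|(\Phi-\pi(\nu))\,d\pi(\xi)\|\le\epsilon|\xi|\qquad\text{for all }\pi\text{ and }\xi.$$

*Proof.* In this proof, constants may depend on $R$ and $\rho$, but not on the small parameter $h$. We write $\|\cdot\|_{S_p}$ for Schatten norms.

*Transference.* For a finite measure $\sigma$ on $B_R$, let $A(\sigma)=\mathbf1_{B_1}\varrho(\sigma)$ act on $L^2(G)$. The operator $A(\sigma)\otimes I$ sends the function $z\mapsto\mathbf1_{B_{R+1}}(z)\pi(z)f$ to $y\mapsto\mathbf1_{B_1}(y)\pi(y)\pi(\sigma)f$. Comparing norms gives
$$\|\pi(\sigma)\|\le C\|A(\sigma)\|\qquad\text{for every }\pi.\tag9$$

*One small ball.* Let $U=U_h=\exp\{|Y|\le h\}$, and let $m_h$ be the uniform probability measure on $U$. Suppose $|\xi|\le1$. Comparing perimeter and volume gives $\|A(m_h*\xi)\|\le\|m_h*\xi\|\le C/h$.

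Put $\phi(g)=|\log g|^2$ near $e$. Fix a smooth cutoff $\chi$ with small support, equal to $1$ near $e$. For small $h$, in the sense of distributions,
$$X_\xi\mathbf1_U=-\frac1{2\pi}\int_{\mathbb R}e^{-i\tau h^2}\,\chi\,(X_\xi\phi)\,e^{i\tau\phi}\,d\tau.$$
The operator $A_\tau=A(\chi(X_\xi\phi)e^{i\tau\phi}\mu_G)$ has kernel $\mathbf1_{B_1}(y)a(y,z)e^{i\tau\phi(y^{-1}z)}$, with $a\in C_c^\infty$ independent of $\tau$. In left-invariant frames, the mixed Hessian of the phase is $-2I$ on the diagonal. It is therefore invertible on the support of $a$ if the support of $\chi$ is small enough.

Proposition B.4, applied in finitely many charts, gives $\|A_\tau\|\le C(1+|\tau|)^{-d/2}$. The kernel is bounded and compactly supported, so $\|A_\tau\|_{S_2}\le C$. Hence
$$\|A_\tau\|_{S_8}\le\|A_\tau\|_{S_2}^{1/4}\|A_\tau\|^{3/4}\le C(1+|\tau|)^{-3d/8}.$$
This is integrable in $\tau$, because $d\ge3$. So $\|A(m_h*\xi)\|_{S_8}\le Ch^{-d}$. With $p=64d$, we obtain
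$$\|A(m_h*\xi)\|_{S_p}\le C(h^{-d})^{8/p}(h^{-1})^{1-8/p}\le Ch^{-9/8}.\tag{10}$$
The same bound holds for $A(m_h*\delta_x*\xi)=A(m_h*\mathrm{Ad}_x\xi)\varrho(x)$, uniformly in $x\in B_{R-1}$.

*Many small balls.* Draw $n=\lceil h^{-5/2}\rceil$ independent points $x_1,\dots,x_n$ with law $\nu$. Call $i$ *isolated* if $Ux_i$ meets no other $Ux_j$. Put
$$\sigma=\frac1n\sum_{i\text{ isolated}}m_h*\delta_{x_i}.$$
This is a constant multiple of $\mu_G$ restricted to a finite disjoint union of sets $Ux_i$. Its mean is $m_h*(\rho_h\mu_G)$, where
$$\rho_h(x)=\rho(x)\Big(1-\int_{U^2}\rho(ux)\,d\mu_G(u)\Big)^{n-1}.$$
The inner integral is $O(h^d)$ in $C^1$, and $nh^d\to0$. So $\rho_h\to\rho$ in $C^1$. Since $m_h$ is an approximate identity, $\|(\mathbb E\sigma-\nu)*\xi\|\to0$. The mass of $\sigma$ is at most $1$ and its mean tends to $1$, so it tends to $1$ in probability.

Now move one point from $x$ to $x'$. The other indices that cease to be isolated correspond to disjoint translates of $U$ inside $U^3x'$. There are at most $\mu_G(U^3)/\mu_G(U)\le C$ of them. The same count, at $x$, applies to the indices that become isolated. By (10), $A(\sigma*\xi)$ changes by at most $Ch^{-9/8}/n$ in $S_p$.

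The increments of the Doob martingale of $A(\sigma*\xi)$ obey the same bound. Proposition B.5 then gives
$$\mathbb E\|A(\sigma*\xi)-\mathbb EA(\sigma*\xi)\|_{S_p}^2\le Ch^{-9/4}/n\le Ch^{1/4}.$$
Apply this to an orthonormal basis of $\mathfrak g$, and use (9). For small $h$, some realization satisfies
$$\big\|\pi\big((\sigma/\|\sigma\|-\nu)*\xi\big)\big\|\le\epsilon|\xi|/2\qquad\text{for all }\pi\text{ and }\xi.$$

Finally, let $G_0=\mathrm{supp}\,\sigma\cup U_{h'}$, which is a compact neighborhood of $e$ in $B_R$. As $h'\to0$, the volume and the perimeter of $U_{h'}\setminus\mathrm{supp}\,\sigma$ tend to zero. So the additional error is at most $\epsilon|\xi|/2$ for small $h'$. $\square$

## Appendix B. Supplementary statements

**Proposition B.0** (Cornulier, 2006, Theorem 1.3 and Corollary 1.7). *Let $G$ be a connected Lie group with radical $\mathrm{Rad}$. Let $S_{nc}$ be the product of the non-compact simple factors of a Levi subgroup, and $S_{nh}$ the product of those among them with property (T). Then $T=\overline{S_{nh}[S_{nc},\mathrm{Rad}]}$ is normal. Every representation of $G$ that almost has invariant vectors has a non-zero $T$-invariant vector. Moreover, $G$ has property (T) if and only if $G/T$ is compact.*

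The non-compact simple groups without property (T) are those of type $\mathfrak{so}(n,1)$ and $\mathfrak{su}(n,1)$ (see Bekka et al., 2008). In $G/T$, the image of $S_{nc}$ commutes with the radical and with the compact factors. This gives the splitting $\mathfrak m\oplus\mathfrak s$ of Section 2.2, where $M$ is the identity component of the centralizer of $\mathfrak s$.

**Proposition B.1** (Cornulier, 2008, Section 6, extending work of Guivarc'h and of Osin, 2002). *An amenable connected Lie group $M$ has a closed connected nilpotent normal subgroup $E$, its exponential radical, such that $M/E$ has polynomial growth and*
$$c\log(1+|x|_E)-C\le|x|_M\le C\log(1+|x|_E)+C\qquad(x\in E).$$

**Proposition B.2** (Losert, 2020). *A compactly generated locally compact group of polynomial growth has a maximal compact normal subgroup. The quotient embeds as a closed cocompact subgroup of $N\rtimes K$, where $N$ is a connected, simply connected nilpotent Lie group and $K$ is a compact group acting faithfully on $N$.*

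**Proposition B.3** (Guivarc'h, 1973). *In a connected Lie group of polynomial growth, and in particular in a nilpotent one, the volume of the ball of radius $r\ge1$ is comparable to a fixed power of $r$. In a simply connected nilpotent Lie group, the box $D_r$ of Appendix A lies between the balls of radii $cr$ and $Cr$, for $r\ge1$.*

**Proposition B.4** (Hörmander, 1973). *Let $a\in C_c^\infty(\mathbb R^d\times\mathbb R^d)$, and let $\phi$ be real and smooth with $\det\partial_y\partial_z\phi\ne0$ on the support of $a$. The operator with kernel $ae^{i\tau\phi}$ has norm at most $C(1+|\tau|)^{-d/2}$ on $L^2(\mathbb R^d)$.*

**Proposition B.5** (Tomczak-Jaegermann, 1974; Pisier, 1975). *For $2\le p<\infty$, every finite sequence of square-integrable martingale differences $\Delta_i$ with values in $S_p$ satisfies*
$$\mathbb E\Big\|\sum_i\Delta_i\Big\|_{S_p}^2\le C_p\sum_i\mathbb E\|\Delta_i\|_{S_p}^2.$$
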